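# A SHORT DERIVATION OF THE STEADY-STATE MSE EQUATION FOR THE HYPERSLAB-BASED ADAPTIVE PROJECTED SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wee, Yamagishi, and Yamada approximated the steady-state mean-square error of the hyperslab-based adaptive projected subgradient method by the unique solution of a nonlinear equation. We give a short, self-contained proof of their result under their steady-state, separation, and Gaussian-moment assumptions. The equation is obtained in a form in which the noise variance equals an increasing function of the mean-square error. Existence and uniqueness follow from one change of variable whenever the step-size coefficient of the equation is positive and finite, which covers all step-sizes in $(0,2]$. The regressors need not be Gaussian or white.

***Index Terms*—** Adaptive filters, hyperslab projection, steady-state error, soft threshold, Mills ratio

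## 1. INTRODUCTION

The hyperslab-based adaptive projected subgradient method (H-APSM) [1, 2] moves its estimate toward an average of projections onto the $q$ most recent hyperslabs. Its steady-state mean-square error (MSE) was characterized by Wee, Yamagishi, and Yamada [3, Theorem 2]. The closest earlier work is that of Takahashi and Yamada [4] on the case $q=1$, a relaxed set-membership normalized least-mean-squares algorithm. Both analyses belong to the energy-conservation framework [5]. In that framework, a Gaussian model for the a priori error is a standard way to treat error nonlinearities [6], and separation assumptions are a standard way to treat data reuse [7].

The derivation in [3] introduces a posteriori errors and an energy relation involving an inverse Gram matrix. It expands the resulting balance into seven expectations and evaluates them with three closed-form moments of a clipping function, for which it refers to [4]. Uniqueness is stated without proof, and the monotonicity properties of the solution are also referred to [4]. (Our description of [4] relies on the account in [3].)

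This paper proves the same theorem, under the same modeling assumptions, without these steps. The idea is to keep the update nonlinearity $g$, a soft threshold, in one piece and to use the identity $g(x)^2=xg(x)-\rho|g(x)|$. Every term of the balance then carries the probability of leaving the hyperslab as a factor, and what remains is visibly monotone. The tools are classical: squaring the update [5], Gaussian integration by parts [8, 9], and the Laplace integral for the Mills ratio (see, e.g., [10]). Our contribution is their combination. We also make explicit a step-size condition that the uniqueness statement needs.

## 2. PRELIMINARIES

### 2.1. Notation

Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, and scalar functions act on vectors entrywise. We write $X_i\simeq Y_i$ if $X_i-Y_i\to0$ as $i\to\infty$. For $\rho\ge0$, let

$$
g(x):=\operatorname{sgn}(x)\max\{|x|-\rho,0\},\qquad f_\rho(x):=x-g(x).
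$$

Wherever $g(x)\neq0$, it has the sign of $x$ and $|x|=|g(x)|+\rho$. Hence

$$
g(x)^2=xg(x)-\rho|g(x)|. \tag{1}
$$

### 2.2. Data Model

The observations are

$$
d(i)=\boldsymbol u_i^{\mathsf T}\boldsymbol h^\circ+v(i),
$$

where $\boldsymbol h^\circ\in\mathbb R^M$ is unknown and $\mathbb E[\boldsymbol u_i\boldsymbol u_i^{\mathsf T}]$ is positive definite. As in [3, Section 3.2], the noise is white Gaussian, with mean zero and variance $\sigma_v^2>0$, and is independent of the regressor sequence.

### 2.3. The Algorithm

Fix a step-size $\mu>0$, a regularization $\varepsilon>0$, and positive weights $\omega_j$ that sum to one over the window $j=i,\dots,i-q+1$. Put

$$
\boldsymbol U_i=[\boldsymbol u_i\ \cdots\ \boldsymbol u_{i-q+1}],\qquad
\boldsymbol\Pi_i=\operatorname{diag}\Big\{\frac{\omega_j}{\|\boldsymbol u_j\|^2+\varepsilon}\Big\},\qquad
\boldsymbol A_i=\boldsymbol\Pi_i\boldsymbol U_i^{\mathsf T}\boldsymbol U_i\boldsymbol\Pi_i,
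$$

and stack the corresponding observations and noise samples in $\boldsymbol d_i$ and $\boldsymbol v_i$. Starting from a deterministic $\boldsymbol h_{-1}$, with shortened windows at first, the H-APSM [3, Eq. (6)] is

$$
\boldsymbol h_i=\boldsymbol h_{i-1}+\mu\boldsymbol U_i\boldsymbol\Pi_i\,g(\boldsymbol e_i),\qquad
\boldsymbol e_i:=\boldsymbol d_i-\boldsymbol U_i^{\mathsf T}\boldsymbol h_{i-1}. \tag{2}
$$

Let $\widetilde{\boldsymbol h}_i=\boldsymbol h^\circ-\boldsymbol h_i$ and $\boldsymbol e_{a,i}=\boldsymbol U_i^{\mathsf T}\widetilde{\boldsymbol h}_{i-1}$, so that $\boldsymbol e_i=\boldsymbol e_{a,i}+\boldsymbol v_i$. The first entries of these three error and noise vectors are $e(i)$, $e_a(i)$, and $v(i)$. The matrices $\boldsymbol\Pi_i$ and $\boldsymbol A_i$ are uniformly bounded. By (2), $\|\widetilde{\boldsymbol h}_i\|$ is bounded by an affine function of $|v(0)|,\dots,|v(i)|$, so the expectations below are finite.

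As the statement in [3] presupposes, the traces

$$
\alpha:=\operatorname{Tr}(\mathbb E\boldsymbol A_i),\qquad \beta:=\operatorname{Tr}(\mathbb E\boldsymbol\Pi_i)
$$

are taken to be independent of $i$ for large $i$. Both are positive. Define

$$
\kappa:=\frac{\mu\alpha}{2\beta},\qquad
\Gamma_\mu:=\frac{\mu\alpha}{2\beta-\mu\alpha}=\frac{\kappa}{1-\kappa}.
$$

The diagonal entries $\omega_j^2\|\boldsymbol u_j\|^2/(\|\boldsymbol u_j\|^2+\varepsilon)^2$ of $\boldsymbol A_i$ are smaller than $\omega_j$ times those of $\boldsymbol\Pi_i$. Thus $\kappa<1$ for all $\mu\le2$, and for all $\mu\le2q$ when the weights are equal.

## 3. PERFORMANCE ANALYSIS

Subtracting (2) from $\boldsymbol h^\circ$ and squaring gives the exact identity

$$
\|\widetilde{\boldsymbol h}_i\|^2-\|\widetilde{\boldsymbol h}_{i-1}\|^2
=\mu^2g(\boldsymbol e_i)^{\mathsf T}\boldsymbol A_i\,g(\boldsymbol e_i)
-2\mu\,\boldsymbol e_{a,i}^{\mathsf T}\boldsymbol\Pi_i\,g(\boldsymbol e_i). \tag{3}
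$$

The approximation in [3] consists of evaluating the mean of (3) under the following assumptions, which we state as limits.

- **A1 (steady state).** The limit $\xi:=\lim_i\mathbb Ee^2(i)$ exists and is finite, and $\mathbb E\|\widetilde{\boldsymbol h}_i\|^2\simeq\mathbb E\|\widetilde{\boldsymbol h}_{i-1}\|^2$.

Since $v(i)$ is independent of $e_a(i)$, we have $\xi\ge\sigma_v^2$. Let $a$ and $n$ be independent zero-mean Gaussian variables with variances $\xi-\sigma_v^2$ and $\sigma_v^2$, and put $z=a+n$.

- **A2 (separation).** For $\boldsymbol x,\boldsymbol y\in\{\boldsymbol e_{a,i},\boldsymbol v_i,f_\rho(\boldsymbol e_i)\}$, with first entries $x_1,y_1$, and for $\boldsymbol B\in\{\boldsymbol\Pi_i,\boldsymbol A_i\}$,

$$
\mathbb E[\boldsymbol x^{\mathsf T}\boldsymbol B\boldsymbol y]\simeq\operatorname{Tr}\big(\mathbb E\boldsymbol B\cdot\mathbb E[\boldsymbol y\boldsymbol x^{\mathsf T}]\big),\qquad
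\mathbb E[\boldsymbol y\boldsymbol x^{\mathsf T}]\simeq\mathbb E[x_1y_1]\,\boldsymbol I .
$$

- **A3 (Gaussian moments).** The second-moment matrix of $(e_a(i),v(i),f_\rho(e(i)))$ converges to that of $(a,n,f_\rho(z))$.

The first part of A2 follows from the independence assumptions of [3]. The second part collects its five matrix approximations and its neglect of the dependence of $\widetilde{\boldsymbol h}_{i-1}$ on past noise. Assumption A3 is what the three error-function formulas of [3] express. Given A1, it holds whenever $e_a(i)$ is zero-mean Gaussian for large $i$.

### 3.1. Mean-Square Performance

The relations in A2 and A3 are bilinear, so they extend to $g(\boldsymbol e_i)=\boldsymbol e_{a,i}+\boldsymbol v_i-f_\rho(\boldsymbol e_i)$. Therefore

$$
\mathbb E[\boldsymbol e_{a,i}^{\mathsf T}\boldsymbol\Pi_i\,g(\boldsymbol e_i)]\to\beta\,\mathbb E[a\,g(z)],\qquad
\mathbb E[g(\boldsymbol e_i)^{\mathsf T}\boldsymbol A_i\,g(\boldsymbol e_i)]\to\alpha\,\mathbb E[g(z)^2]. \tag{4}
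$$

By A1, the mean of (3) tends to zero, so

$$
\mathbb E[a\,g(z)]-\kappa\,\mathbb E[g(z)^2]=0. \tag{5}
$$

For $x>0$, let $m(x)$ be the mean of $|Z|$ given $|Z|>\rho$, where $Z\sim\mathcal N(0,x)$. The numerator of this conditional mean integrates directly:

$$
m(x)=\frac{x\exp(-\rho^2/(2x))}{\int_\rho^\infty\exp(-t^2/(2x))\,dt}
=\sqrt{\frac{2x}{\pi}}\,\frac{\exp(-\rho^2/(2x))}{1-\operatorname{erf}(\rho/\sqrt{2x})}. \tag{6}
$$

With $p:=\Pr(|z|>\rho)>0$, we have

$$
\mathbb E|g(z)|=p\,(m(\xi)-\rho),\qquad \mathbb E[z\,g(z)]=p\,\xi,\qquad \mathbb E[n\,g(z)]=p\,\sigma_v^2 .
$$

The first equality is the definition of $m$. The other two come from integration by parts: $\mathbb E[y\psi(y)]=s\,\mathbb E\psi'(y)$ for $y\sim\mathcal N(0,s)$ and Lipschitz $\psi$. We apply this to $z$, and to $n$ with $a$ held fixed, noting that $g'$ is almost everywhere the indicator of $\{|x|>\rho\}$.

Substituting $a=z-n$ and (1) now gives

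$$
\begin{aligned}
\mathbb E[a\,g(z)]-\kappa\,\mathbb E[g(z)^2]
&=(1-\kappa)\,\mathbb E[z\,g(z)]+\kappa\rho\,\mathbb E|g(z)|-\mathbb E[n\,g(z)]\\
&=p\,\big(F(\xi)-\sigma_v^2\big),
\end{aligned} \tag{7}
$$

where

$$
F(x):=(1-\kappa)\,x+\kappa\rho\,\big(m(x)-\rho\big).
$$

Thus (5) says that $F(\xi)=\sigma_v^2$.

### 3.2. Existence and Uniqueness

Let $0<\kappa<1$. If $\rho=0$, then $F(x)=(1-\kappa)x$. If $\rho>0$, the substitution $t=\rho+xs/\rho$ in (6) gives

$$
m(x)=\frac{\rho}{L(x/\rho^2)},\qquad L(b):=\int_0^\infty\exp\Big(-s-\frac{bs^2}{2}\Big)\,ds. \tag{8}
$$

The function $L$ is positive, continuous, and decreasing on $[0,\infty)$, with $L(0)=1$. So $m(x)-\rho$ increases continuously from zero. In both cases $F$ is continuous, $F(0+)=0$, and

$$
F(y)-F(x)\ge(1-\kappa)(y-x)\qquad(y>x>0). \tag{9}
$$

Hence $F$ takes the value $\sigma_v^2$ exactly once. Dividing the equation $F(x)=\sigma_v^2$ by $1-\kappa$ and inserting (6) turns it into (10) below. This completes the proof of the main theorem of [3].

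**Theorem 1** *(Steady-state performance [3, Theorem 2]) In the setting of Section 2, let $\rho\ge0$ and $0<\mu<2\operatorname{Tr}(\mathbb E\boldsymbol\Pi_i)/\operatorname{Tr}(\mathbb E\boldsymbol A_i)$. Then the equation*

$$
x=\sigma_v^2+\Gamma_\mu\left[\sigma_v^2+\rho^2-\rho\sqrt{\frac{2x}{\pi}}\,\frac{\exp(-\rho^2/(2x))}{1-\operatorname{erf}(\rho/\sqrt{2x})}\right] \tag{10}
$$

*has exactly one positive solution $\xi_*$. Under A1–A3, the steady-state MSE of the H-APSM* (2) *is $\xi=\xi_*$.*

The remarks below are not needed for the proof.

**Remark 1** *(Step-size range)* The condition $\kappa<1$ is not written in [3], but it cannot be dropped. At $\kappa=1$, the coefficient $\Gamma_\mu$ is undefined. For $\kappa>1$, we still have $F(0+)=0$, while $F(x)\to-\infty$ as $x\to\infty$ because $m(x)=O(\sqrt x)$. Equation (10) then has either no positive solution or at least two, unless $\sigma_v^2$ equals the maximum of $F$.

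**Remark 2** *(Monotonicity)* Formula (8) also yields the properties noted in [3, Remark 1]. Let $S$ have density $\exp(-s-bs^2/2)/L(b)$ on $s>0$, and put $\theta(b)=\mathbb ES$. Since $\int_0^\infty(1+bs)\exp(-s-bs^2/2)\,ds=1$, we have $1/L(b)=1+b\theta(b)$. Hence

$$
F(x)=x\,\big[1-\kappa+\kappa\,\theta(x/\rho^2)\big],
$$

where the $\theta$ term is read as zero if $\rho=0$. Now $\theta>0$, $\theta(0)=1$, and $\theta'(b)=-\tfrac12\operatorname{Cov}(S,S^2)<0$. So $F(x)$ strictly decreases in $\kappa$ and strictly increases in $\rho$. In the range of Theorem 1, it follows that $\xi_*$ strictly increases in $\mu$ and strictly decreases in $\rho$.

**Remark 3** *(Approximation error)* Assumptions A2 and A3 are idealizations, which is why [3] calls $\xi_*$ an approximation. Keep A1 and $0<\kappa<1$. In place of A2 and A3, suppose that the two relations in (4) hold for large $i$ up to errors of at most $\beta\eta$ and $\alpha\eta$, respectively. The left side of (5) is then at most $(1+\kappa)\eta$ in absolute value. Using (7), (9), and $\xi\ge\sigma_v^2$, we obtain

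$$
|\xi-\xi_*|\le\frac{1+\kappa}{1-\kappa}\cdot\frac{\eta}{1-\operatorname{erf}\big(\rho/\sqrt{2\sigma_v^2}\big)} .
$$

## 4. EXACT EXAMPLES

Two solvable cases show the role of the assumptions. Take $M=1$, $u_i=1$, $\rho=0$, $h_{-1}=h^\circ$, equal weights, and $c:=\mu/(1+\varepsilon)\in(0,1)$. Then $\kappa=c/(2q)$, and once the window is full,

$$
\widetilde h_i=(1-c)\,\widetilde h_{i-1}-\frac cq\sum_{k=0}^{q-1}v(i-k),\qquad
\xi_*-\sigma_v^2=\frac{c\,\sigma_v^2}{2q-c}.
$$

For $q=1$, assumptions A1–A3 hold exactly. The variance of $\widetilde h_i$ tends to $c\sigma_v^2/(2-c)$, as Theorem 1 asserts.

For $q=2$, assumptions A1 and A3 hold, but A2 fails; for instance, $\mathbb E[\widetilde h_{i-1}v(i-1)]=-c\sigma_v^2/2$. Up to sign, the impulse response from $v$ to $\widetilde h$ is $c/2$ followed by $(c/2)(2-c)(1-c)^k$ for $k\ge0$. Summing its squares gives

$$
\xi-\sigma_v^2=\frac{c\,\sigma_v^2}{2},\qquad\text{whereas}\qquad \xi_*-\sigma_v^2=\frac{c\,\sigma_v^2}{4-c}.
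$$

The ratio tends to $2$ as $c\to0$. Thus A2 cannot be removed from the theorem, even for small step-sizes. The corresponding noise correlation for affine projection algorithms is studied in [11].

## 5. CONCLUDING REMARKS

Under the assumptions of [3] and for $0<\Gamma_\mu<\infty$, the steady-state MSE equation of the H-APSM and the uniqueness of its solution follow from the squared update, identity (1), Gaussian integration by parts, and one substitution. The argument requires no a posteriori errors, no rank condition on $\boldsymbol U_i$, and no evaluation of the second moment of the clipped error.

The separate mean-stability result [3, Theorem 1] is neither used nor reproved here. Its assertion of bias for every $\rho>0$ does not hold in general. If $\boldsymbol h_{-1}=\boldsymbol h^\circ$, reversing the sign of the noise reverses the sign of every $\widetilde{\boldsymbol h}_i$, so $\mathbb E\widetilde{\boldsymbol h}_i=\boldsymbol 0$ for all $i$ under the noise model of Section 2.2.
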